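# Three Rates: An Optimizer with Fading Memory Converges as $T^{-1/2}$, as $T^{-1/3}$, or Not at All

Claude

*Autonomous unpublished manuscript*

## Abstract

ADOPT repairs Adam so that it finds stationary points for every $\beta_2$. We determine which other repairs are possible and what they cost. Our results cover all optimizers whose update is a Lipschitz function of past gradients with exponentially fading memory, subject to a positivity condition. Such an optimizer converges under all bounded unbiased noise if and only if, up to a telescoping term, it multiplies each gradient by a matrix computed from strictly earlier gradients. On smooth convex problems, its optimally tuned worst-case error has exactly one of three orders: $1$, $T^{-1/3}$ or $T^{-1/2}$. The optimal order occurs exactly when noise cannot change the average preconditioner except by a scalar factor. In particular, ADOPT has rate $\Theta(T^{-1/3})$ for every fixed $\beta_2$, and with the learning rate $1/\sqrt T$ its worst-case error does not tend to zero. We also find the exact dependence on $\beta_2$, and show that the gap closes up to logarithms when every sample loss is smooth.

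## 1 Introduction

Most optimizers in deep learning are built from exponential moving averages. The best known, Adam [Kingma and Ba, 2015], can fail even on convex problems [Reddi et al., 2018]. Taniguchi et al. [2024] found a repair that keeps the moving averages and allows any decay rate $\beta_2$. Their method, ADOPT, normalizes each gradient by the *previous* second moment estimate and applies momentum afterwards. It reaches stationarity at the rate of stochastic gradient descent (SGD).

This leaves two questions. Is the structure of ADOPT necessary? And is correlation between a gradient and its normalizer the only thing that can go wrong?

A small example suggests a second obstruction. Let $\theta=(x,y)$, let $f$ be smooth and convex with a valley along $x=y$, and sample the loss

$$f(\theta,\zeta)=f(\theta)+\zeta\,\bigl(2\max\{x,y\}-\min\{x,y\}\bigr),\tag{1}$$

where $\zeta=\pm1$ is a fair sign. The noise is $\pm(2,-1)$ on one side of the valley and $\pm(-1,2)$ on the other. ADOPT therefore uses a preconditioner close to $\operatorname{diag}(\frac12,1)$ on the first side and $\operatorname{diag}(1,\frac12)$ on the second. From either side, the mean step back to the valley *increases* $x+y$. With learning rate $\alpha$, noise keeps the iterate about $\sqrt\alpha$ from the valley floor. The iterate is thus pushed along the valley, and it can climb a slope of order $\sqrt\alpha$. Yet every gradient is decorrelated from its normalizer.

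In this paper, we prove that these two obstructions are the only ones. We first show that the structure of ADOPT is necessary for convergence (Theorem 3.2). We then show that the drift above affects every convergent optimizer that adapts the shape of its preconditioner to noise (Theorem 3.3). Matching upper bounds give the following classification (Theorem 4.1).

| Class | Examples | Squared gradient norm, nonconvex | Excess loss, convex |
|---|---|---|---|
| Biased | Adam, RMSprop | no convergence | $\Theta(1)$ |
| Shape-adaptive | ADOPT, AdaShift | $O(T^{-1/2})$ | $\Theta(T^{-1/3})$ |
| Shape-preserving | SGD with momentum, scalar ADOPT | $O(T^{-1/2})$ | $\Theta(T^{-1/2})$ |

Finally, we study when ADOPT escapes the middle row. With a constant learning rate, it attains the optimal convex rate if and only if $1-\beta_2=O(1/T)$ (Theorem 4.2). If every sample loss is smooth, which fails in (1), then any fixed $\beta_2$ gives $O(\log^2T/\sqrt T)$ (Theorem 4.3).

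## 2 Preliminary

### 2.1 Problem Definition

We minimize $f:\mathbb R^d\to\mathbb R$, where $d\ge2$, starting from $\theta_0$. At step $t$ an oracle returns $g_t$, and $\mathcal F_t$ contains all randomness up to that step. Write $\mu_t=\nabla f(\theta_{t-1})$, $\xi_t=g_t-\mu_t$, $f_*=\inf f$ and $\Delta=f(\theta_0)-f_*$.

**Assumption 2.1.** $f$ is bounded below and $\nabla f$ is $M$-Lipschitz.

**Assumption 2.2.** $\mathbb E[g_t\mid\mathcal F_{t-1}]=\mu_t$ and $\|g_t\|\le M$.

These imply the assumptions of Taniguchi et al. [2024], so our lower bounds apply in their setting. For results on the loss we add the following.

**Assumption 2.3.** $f$ is convex, and $\{f\le f(\theta_0)\}$ has diameter at most $M$.

Let $\mathcal P_M$ be the class of problems satisfying all three assumptions.

A *history* $h=(h^0,h^1,\dots)$ is a bounded sequence in $\mathbb R^d$, with the most recent entry first. We write $gh$ for $h$ with $g$ prepended, $0^jh$ for $h$ with $j$ zeros prepended, and $\mathbf 0$ for the zero history. The history of a run is $h_t=g_t\cdots g_1\mathbf 0$.

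**Definition 2.4.** A vector- or matrix-valued map $W$ has *fading memory* if for every $M$ there are $C$ and $\rho\in(0,1)$ such that
$$\|W(h)-W(h')\|\le C\sum_{k\ge0}\rho^k\|h^k-h'^k\|$$
for all histories bounded by $M$. A *fading-memory optimizer* is an iteration
$$\theta_t=\theta_{t-1}-\alpha_tu_t,\qquad u_t=U(h_t)+e_t,$$
where $U$ has fading memory and $U(\mathbf 0)=0$. The terms $e_t$ are adapted, and $\sum_t\|e_t\|$ is bounded in terms of the bound on the gradients.

The terms $e_t$ absorb initialization and bias correction. The map $U$ need not act coordinatewise.

A *schedule* is a deterministic sequence $1\ge\alpha_1\ge\alpha_2\ge\dots>0$. The bound $1$ is a normalization, since $U$ can be rescaled. An *output* is a convex combination $\hat\theta$ of $\theta_0,\dots,\theta_T$ with deterministic weights. One example is the average $\bar\theta$ over $T/2\le t<T$. The optimally tuned error of an optimizer is

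$$\mathcal E(T)=\inf_{\text{schedule, output}}\ \sup_{\mathcal P_M}\ \mathbb E f(\hat\theta)-f_*,\qquad T\ge2.$$

The schedule and output may depend on $T$ and $M$, but $U$ is fixed. This expresses the requirement that decay rates need no tuning.

### 2.2 Review of Optimizers with Fading Memory

Let $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$. Adam divides a moving average of the gradients by $\sqrt{v_t}+\epsilon$. ADOPT uses $u_t=m_t$, where

$$m_t=\beta_1m_{t-1}+(1-\beta_1)A_tg_t,\qquad A_t=\operatorname{diag}\bigl(1/\max\{\sqrt{v_{t-1}},\epsilon\}\bigr).\tag{2}$$

Here $m_0=0$, and $v_0=g_0\odot g_0$ for an extra sample $g_0$ at $\theta_0$. Each coordinate of $\sqrt{v_t}$ is a weighted Euclidean norm of past gradients. Hence both methods have fading memory for all $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. So do RMSprop, SGD with momentum and AdaShift [Zhou et al., 2019]. AdaGrad and AMSGrad do not.

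Earlier work gives counterexamples for particular methods, or sufficient conditions for convergence. We know of no necessary and sufficient condition for the whole class on smooth stochastic problems, and of no earlier $T^{-1/3}$ lower bound for decorrelated methods. Appendix A gives a detailed comparison.

## 3 Analysis: The Two Obstructions to the Optimal Rate

A gradient affects many later updates, so we consider its total effect. Define

$$\Phi(h)=\sum_{j\ge1}U(0^jh),\qquad R(g,h)=U(gh)+\Phi(gh)-\Phi(h).\tag{3}$$

Here $\Phi(h)$ is the sum of the updates still to come if all future gradients vanish. The *response* $R(g,h)$ is the additional total update caused by $g$. By construction,

$$U(h_t)=R(g_t,h_{t-1})+\Phi(h_{t-1})-\Phi(h_t).$$

### 3.1 Case of a Nonlinear Response

We call the optimizer *decorrelated* if $R(g,h)=A(h)g$ for a matrix-valued map $A$, its *preconditioner*. Otherwise we call it *biased*. From now on we impose the following condition, which excludes decorrelated rules that stall or move uphill. It places no restriction on biased optimizers.

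**Assumption 3.1.** If the optimizer is decorrelated, every $A(h)$ is symmetric positive definite.

**Theorem 3.2.**

(i) For a biased optimizer, there are $M,c>0$ and a single problem in $\mathcal P_M$ on which every schedule gives $\mathbb P(\|\nabla f(\theta_t)\|\ge c)\ge\frac12$ for all $t$, and $\mathbb Ef(\hat\theta)-f_*\ge c$ for all outputs.

(ii) For a decorrelated optimizer, under Assumptions 2.1 and 2.2, the learning rate $\alpha_t=T^{-1/2}$ gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_{t-1})\|^2=O\Bigl(\frac{1+\Delta}{\sqrt T}\Bigr).$$

*Sketch of proof.* A *burst* $\pi$ is a martingale difference sequence $\xi_1,\dots,\xi_m$ with finitely many outcomes, continued by zeros. For a fading-memory map $W$ with $W(\mathbf 0)=0$, put
$$\Sigma_\pi W=\sum_{t\ge1}\mathbb E\,W(\xi_t\cdots\xi_1\mathbf 0).$$
The response is linear exactly when $\Sigma_\pi U=0$ for all bursts (Lemma C.1). If it is not linear, repeating a suitable burst creates a drift that overcomes a small true gradient. If it is linear, $\theta_t$ stays close to a sequence that follows SGD with a predictable preconditioner. ∎

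Full proofs of all theorems are in Appendix B. Part (i) explains both changes made by ADOPT. The total weight given to $g_t$ must not depend on $g_t$, either directly or through the later normalization of its momentum.

### 3.2 Case of a Linear Response

Let $A_\circ=A(\mathbf 0)$. A decorrelated optimizer is *shape-preserving* if

$$\Sigma_\pi(A-A_\circ)\in\mathbb R A_\circ\quad\text{for every burst }\pi,$$

and *shape-adaptive* otherwise. In the first case, pure noise changes the preconditioner on average only by a scalar factor.

**Theorem 3.3.** For a shape-adaptive optimizer there are $M,c>0$ such that the following hold for every $T$.

(i) On some problem in $\mathcal P_M$, every schedule and output satisfy $\mathbb Ef(\hat\theta)-f_*\ge cT^{-1/3}$.

(ii) For every schedule, some problem in $\mathcal P_M$ has $\mathbb Ef(\theta_T)-f_*\ge c\,T\alpha_T^2$.

For ADOPT with $\epsilon\le1$, both statements hold with the two-sample oracle (1).

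*Sketch of proof.* We use

$$f_\kappa(\theta)=\psi_\kappa(\langle n,\theta\rangle)+\eta\kappa\sqrt{1+\|\theta\|^2},\tag{4}$$

where $\psi_\kappa(0)=0$, $\psi_\kappa'(s)=\max\{-\kappa,\min\{s,\kappa\}\}$, and $\eta$ is a small constant. Shape adaptivity provides two noise patterns whose average preconditioners send $n$ in different directions. We use one on each side of the valley $\langle n,\theta\rangle=0$. When $\alpha_t\gg\kappa^2$, the resulting drift beats the second term of (4). Steps with $\alpha_t=O(\kappa^2)$ move the mean iterate by only $O(\kappa^3T)$ in total. Taking $\kappa\asymp T^{-1/3}$ gives (i), and $\kappa\asymp\sqrt{\alpha_T}$ gives (ii). ∎

By (ii), the schedules $\alpha_t\asymp T^{-1/2}$ and $\alpha_t\asymp t^{-1/2}$ analyzed by Taniguchi et al. leave a worst-case excess loss bounded away from zero. This is consistent with their theorems, because the iterate climbs a long slope on which the gradient is small.

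## 4 Result: The Three Rates and How to Obtain the Optimal One

**Theorem 4.1 (Trichotomy).** For every fading-memory optimizer satisfying Assumption 3.1 and every sufficiently large $M$,

$$\mathcal E(T)=\begin{cases}\Theta(1)&\text{if it is biased},\\ \Theta(T^{-1/3})&\text{if it is shape-adaptive},\\ \Theta(T^{-1/2})&\text{if it is shape-preserving}.\end{cases}$$

The constants depend on the optimizer and $M$. The last two rates are attained by $\bar\theta$ with the constant learning rates $T^{-2/3}$ and $T^{-1/2}$, respectively.

The general lower bounds use noise whose law depends on the past. Under a mild nondegeneracy condition, Theorem 4.1 also holds for oracles whose law depends only on the query point (Lemma C.5).

There are three ways to recover the optimal exponent. The first is to make $v_t$ in (2) a scalar average of $\|g_t\|^2$. This *scalar ADOPT* is shape-preserving, so it is optimal for all $\beta_1,\beta_2$. The second is to let the memory grow with $T$. The next theorem shows that it must grow to the length of the run.

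**Theorem 4.2.** Fix $\beta_1\in[0,1)$, $\epsilon\in(0,1]$, $d$, and a sufficiently large $M$. For ADOPT with a constant learning rate $\alpha$,

$$\inf_{0<\alpha\le1}\ \sup_{\mathcal P_M}\ \mathbb Ef(\bar\theta)-f_*\ \asymp\ T^{-1/2}+\min\bigl\{T^{-1/3},\sqrt{1-\beta_2}\bigr\},$$

uniformly over $T\ge2$ and $\beta_2\in[0,1)$.

The third way is to assume more about the noise.

**Theorem 4.3.** Consider a problem in $\mathcal P_M$ with $g_t=g(\theta_{t-1},\zeta_t)$. Suppose that the $\zeta_t$ are i.i.d., and that each $g(\cdot,\zeta)$ is $M$-Lipschitz and bounded by $M$. Then every decorrelated optimizer with the constant learning rate $\alpha=1/(\sqrt T\log_2^2(2T))$ satisfies
$$\mathbb Ef(\theta_T)-f_*=O\bigl(\log^2T/\sqrt T\bigr).$$

## 5 Examples

**Adam and RMSprop.** In one coordinate,
$$\frac{R(g,\mathbf 0)}{g}=\sum_{j\ge0}\frac{(1-\beta_1)\beta_1^j}{\sqrt{(1-\beta_2)\beta_2^j}\,|g|+\epsilon}.$$
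This is strictly decreasing in $|g|$, so these methods are biased for all hyperparameters.

**The ablations of ADOPT.** Suppose normalization precedes momentum but uses $v_t$, as in LaProp [Ziyin et al., 2020]. Then $R(g,\mathbf 0)=g/\max\{\sqrt{1-\beta_2}|g|,\epsilon\}$, which is nonlinear. Suppose instead that $v_{t-1}$ is used but momentum comes first, with $\beta_1>0$. Then $R(g,\mathbf 0)/g$ falls from $1/\epsilon$ to $(1-\beta_1)/\epsilon$ as $|g|$ grows. Both variants are therefore biased, in agreement with the ablation experiment of Taniguchi et al.

**ADOPT and AdaShift.** Equation (2) gives

$$m_t=A_tg_t+\tfrac{\beta_1}{1-\beta_1}(m_{t-1}-m_t),\tag{5}$$

so ADOPT is decorrelated. In coordinatewise AdaShift, a gradient leaves the numerator before it enters the denominator, so AdaShift is decorrelated too. Theorem 3.2(ii) thus gives it a general nonconvex guarantee. For either method, a large burst in the first coordinate lowers only the first diagonal entry of $A$. Both are shape-adaptive.

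**All coordinatewise methods.** Suppose the same decorrelated scalar rule is applied to every coordinate. Bursts confined to one coordinate show that it is shape-preserving exactly when $\Sigma_\pi(A-A_\circ)=0$ for all scalar bursts. Such a method therefore has the optimal rate only if its average step multiplier ignores the noise level.

## 6 Conclusion

An optimizer with fading memory can lose the optimal rate in two ways. A nonlinear response prevents convergence, and the structure of ADOPT is the only cure. Adapting the shape of the preconditioner to noise then reduces the convex rate to $T^{-1/3}$. In the absence of both effects, the rate is optimal.

These are worst-case statements. The hard problem in Theorem 3.3 depends on $T$, and we do not track constants in $d$ or $\epsilon$. The model excludes discontinuous updates, weight decay, non-monotone schedules and data-dependent outputs. For smooth i.i.d. sample losses, Theorem 4.3 gives a sufficient condition, and a full classification remains open.

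## A Detailed Relationships to Existing Analyses

**Zhou et al. [2019], Savarese et al. [2019] and Taniguchi et al. [2024]** introduced and analyzed delayed preconditioners. Theorem 3.2(ii) is the descent argument of the latter two papers in general form. Its converse and the convex rates are our contribution. Nayak et al. [2026] decorrelate by splitting a batch, and study stationarity and the Polyak–Łojasiewicz case.

**Reddi et al. [2018], Dereich et al. [2025] and Heilman and Mohanty [2026]** prove non-convergence of Adam or named variants, including examples with i.i.d. noise. Theorem 3.2(i) allows more general noise and treats every biased rule.

**Zhang et al. [2022] and Défossez et al. [2022]** obtain guarantees for Adam by choosing $\beta_2$ according to the problem or the horizon. Theorem 4.2 shows that a horizon-dependent choice remains necessary for the optimal convex rate after decorrelation.

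**Karimireddy et al. [2019] and Parshakova et al. [2026]** show that sign-based methods can stall in a nonsmooth valley. Our valleys are smooth, and the drift is sustained by noise.

**Tools.** Telescoping corrections such as (3) are standard in stochastic approximation [Benveniste et al., 1990]. Lemma C.1 is a martingale analogue of Hoeffding's [1977] description of unbiased estimators of zero. Transport by position-dependent noise is familiar in physics [Büttiker, 1987]. Theorem 4.2 uses the Moreau envelope method of Davis and Drusvyatskiy [2019] in a variable metric, as in Alacaoglu et al. [2020]. Theorem 4.3 uses the partition refinement idea of Young [1936] and the suffix-average argument of Shamir and Zhang [2013].

## B Proofs

Constants $c,C>0$ may change between lines and never depend on $T$ or the schedule. In lower bounds they depend on the gradient bound of the constructed oracle, and $M$ is chosen last.

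Put $R_t=R(g_t,h_{t-1})$ and $\Phi_t=\Phi(h_t)-\sum_{s\le t}e_s$. Then

$$u_t=R_t+\Phi_{t-1}-\Phi_t,\qquad \Phi_0=0,\qquad\|\Phi_t\|\le C.\tag{6}$$

For a decorrelated optimizer, $R_t=A_tg_t$ with the predictable matrix $A_t=A(h_{t-1})$. Histories bounded by $M$ form a compact set in the product topology, and $A$ is continuous on it. Hence $cI\preceq A_t\preceq CI$. With a constant learning rate, $z_t=\theta_t-\alpha\Phi_t$ satisfies

$$z_t=z_{t-1}-\alpha A_tg_t,\qquad z_0=\theta_0,\qquad \|z_t-\theta_t\|\le C\alpha.\tag{7}$$

For ADOPT, (5) gives (6) and (7) with the matrices in (2) and with constants independent of $\beta_2$.

For general schedules we use blocks $I_k=\{kN+1,\dots,kN+N\}$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{kN}]$, and set
$$a_k=\alpha_{kN+1},\qquad Y_k=\sum_{t\in I_k}R_t,\qquad Z_k=\theta_{kN}-a_k\Phi_{kN}.$$
By (6),

$$Z_{k+1}=Z_k-a_kY_k+r_k,\qquad\|r_k\|\le CN(a_k-a_{k+1}),\tag{8}$$

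where $r_k=(a_k-a_{k+1})\Phi_{kN+N}+\sum_{t\in I_k}(a_k-\alpha_t)u_t$.

### Proof of Theorem 3.2

(i) By Lemma C.1, some burst $\pi$ of length $m$ has $b=\Sigma_\pi U\ne0$. Let $w=-b/\|b\|$, $f(\theta)=\delta\sqrt{1+\|\theta\|^2}$ and $\theta_0=Dw$. In each block, let the noise be zero for $N-m$ steps and then follow an independent copy of $\pi$.

Since $R(0,h)=0$, each silent step has $\|R_t\|\le C\delta$. At each other step, $R_t$ is within $C(\delta+\rho^{N-m})$ of its value in the isolated burst. Thus $\mathbb E_kY_k=b+O(N\delta+m\rho^{N-m})$. Fix $N$ large and then $\delta$ small, so that $-\langle w,\mathbb E_kY_k\rangle\ge\|b\|/2$.

Let $S=\sum_{k<\lfloor t/N\rfloor}a_k$. Equation (8) gives
$$\langle w,\theta_t\rangle\ge D-C+cS+X,$$
where $X$ is a martingale sum with $\mathbb EX=0$ and $\mathbb EX^2\le CS$. By Chebyshev's inequality,
$$\mathbb P(\langle w,\theta_t\rangle<1)\le \frac{CS}{(D-C-1+cS)^2}\le\frac12$$
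for a large $D$ independent of $S$. For this $D$ we also have $\mathbb E\langle w,\theta_t\rangle\ge1$. On $\{\|\theta\|\ge1\}$ we have $\|\nabla f\|\ge\delta/\sqrt2$ and $f-f_*\ge(\sqrt2-1)\delta$. Both claims follow, the second by Jensen's inequality.

(ii) Put $Q_t=\|\nabla f(z_{t-1})\|$ and $\nu_t=-\langle\nabla f(z_{t-1}),A_t\xi_t\rangle$. We have $\mu_t=\nabla f(z_{t-1})+O(\alpha)$. Smoothness and (7) therefore give

$$f(z_t)\le f(z_{t-1})-c\alpha Q_t^2+C\alpha^2+\alpha\nu_t.\tag{9}$$

The $\nu_t$ are martingale differences with $|\nu_t|\le CQ_t\le C$. Sum (9), take expectations, and use $\|\mu_t\|^2\le2Q_t^2+C\alpha^2$. ∎

### Proof of Theorem 3.3

We verify conditions (H1) and (H2) of Lemma C.2 for the function (4), for all $\eta\le1$ and all sufficiently small $\kappa$. The sign $\sigma_k$ and the probability $q_k$ are defined in that lemma.

*General optimizers.* Choose a burst $\pi$ with $\Gamma=\Sigma_\pi(A-A_\circ)\notin\mathbb RA_\circ$. Since $A_\circ^{-1}\Gamma$ is not scalar, there is a unit vector $n$ for which $A_\circ n$ and $\Gamma n$ are linearly independent. Let $\pi_0$ be the one-step burst $\pm n$, and let $\Gamma_0=\Sigma_{\pi_0}(A-A_\circ)$.

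At the middle of block $k$, toss a fair coin. On heads, start $\pi_0$. On tails, start $\pi$ if $\sigma_k=1$. All other noise is zero. Since $\|\nabla f_\kappa\|\le2\kappa$, fading memory gives
$$\mathbb E_k\sum_{t\in I_k}A_t=NA_\circ+\tfrac12\Gamma_0+\tfrac12\Gamma\,\mathbf 1_{\{\sigma_k=1\}}+O(N\kappa+\rho^{N/2}).$$
For large $N$ there is a vector $w$ with $\|w\|\le CN$ and
$$\langle w,A_\circ n+\Gamma_0n/(2N)\rangle=2,\qquad\langle w,\Gamma n\rangle=-8N.$$
The left side of (H1) is then $-2N+O(N(N\kappa+\rho^{N/2}))$, with constants independent of $N$. So (H1) holds for a fixed large $N$ and all small $\kappa$. The burst $\pi_0$ and the bound $A_t\succeq cI$ give (H2) for a sufficiently large $B$.

*ADOPT with the oracle (1).* Work in the first two coordinates, with $n=(1,-1)$ and $w=(4,4)$. On the diagonal, use either branch of (1). We have $\|g_t\|\le5$, so the diagonal entries of $A_t$ lie in $[1/5,1/\epsilon]$. Hence $|\langle n,A_t\xi_t\rangle|\ge3/5$, which gives (H2).

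With conditional probability at least $1-q_k$, all queries in block $k$ lie on side $\sigma_k$. On this event, after $j$ steps of the block, $v$ is within $C(\kappa+\beta_2^j)$ of $(4,1)$ if $\sigma_k=1$, and of $(1,4)$ otherwise. Therefore
$$\sigma_k\sum_{t\in I_k}\langle w,A_tn\rangle\le-2N+C\kappa N+\frac{C}{1-\beta_2}.$$
Off this event the sum is at most $CN$. Thus (H1) holds for small $\kappa$ and

$$N=\lceil C/(1-\beta_2)\rceil,\tag{10}$$

with $B$ and all constants independent of $\beta_2$.

*Conclusion.* In both cases $N$ is fixed. For all $\kappa\le\kappa_0$, where $\kappa_0$ is a small constant, Lemma C.2 gives
$$\mathbb E\langle w,\theta_t-\theta_0\rangle\ge\frac\kappa2\sum_{s\le t}\alpha_s-C_0\kappa^3t-C.$$
Take $\theta_0=Dw/\|w\|$ with a large constant $D$. We have $f_\kappa(\theta)\ge\eta\kappa\|\theta\|$ and $f_\kappa(\theta_0)\le C\kappa D$. So the problem lies in $\mathcal P_M$ for some $M$ independent of $\kappa$. By Jensen's inequality,

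$$\mathbb Ef_\kappa(\hat\theta)-f_*\ge(\sqrt2-1)\eta\kappa\|\mathbb E\hat\theta\|\qquad\text{whenever }\|\mathbb E\hat\theta\|\ge1.\tag{11}$$

For (i), take $\kappa=\kappa_0T^{-1/3}$. Then $\mathbb E\langle w,\theta_t\rangle\ge\|w\|$ for all $t\le T$, so $\|\mathbb E\hat\theta\|\ge1$. For (ii), take $\kappa=\kappa_0\sqrt{\alpha_T}$ with $C_0\kappa_0^2\le1/4$. Then $\|\mathbb E\theta_T\|\ge1+c\kappa T\alpha_T$. In each case (11) finishes the proof. ∎

### Proof of Theorem 4.1

The lower bounds are Theorem 3.2(i), Theorem 3.3(i) and Lemma C.4. For a biased optimizer, the output $\theta_0$ has error $\Delta\le M^2$. For the other two cases, fix a minimizer $\theta_*$.

*Shape-adaptive case.* Every $z$ satisfies

$$\min\{f(z)-f_*,\Delta\}\le M\|\nabla f(z)\|.\tag{12}$$

Inside the initial sublevel set this follows directly from convexity. Outside it, $f$ rises by $\Delta$ within distance $M$ along the ray from $\theta_*$ to $z$, so its slope at $z$ is at least $\Delta/M$.

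By (9) and (12), Lemma C.3 applies with $V_t=f(z_t)-f_*$, $\kappa=T^{-1/3}$ and $\alpha=\kappa^2$. Together with (7), it gives $\mathbb Ef(\bar\theta)-f_*\le CT^{-1/3}$.

*Shape-preserving case.* Let $\alpha=T^{-1/2}$. Define $\lambda(h)=\operatorname{tr}A(h)/\operatorname{tr}A_\circ\ge c$ and $W=A-\lambda A_\circ$. The map $W$ is the image of $A-A_\circ$ under a linear map that annihilates $A_\circ$. Hence $\Sigma_\pi W=0$ for every burst.

By Lemma C.1, the response $\mathcal B_t[g]$ of $W$ at $h_{t-1}$ is linear in $g$. With the bounded matrices $\Psi_t=\sum_{j\ge0}W(0^jh_t)$, we have
$$W(h_{t-1})=\mathcal B_t[g_t]+\Psi_{t-1}-\Psi_t.$$
Put $y_t=z_t-\alpha\Psi_t\mu_{t+1}$. This sequence is adapted and $\|y_t-\theta_t\|\le C\alpha$. Substitution into (7) gives
$$y_t=y_{t-1}-\alpha\bigl(\lambda(h_{t-1})A_\circ\mu_t+\nu_t'+p_t\bigr),$$
where
$$\nu_t'=A_t\xi_t+\mathcal B_t[\xi_t]\mu_t,\qquad p_t=\mathcal B_t[\mu_t]\mu_t+\Psi_t(\mu_{t+1}-\mu_t).$$
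The $\nu'_t$ are bounded martingale differences, and $\|p_t\|\le C(\|\mu_t\|^2+\alpha)$. By (9), the sum $P=\alpha\sum_{t\le T}\|p_t\|$ is at most $C+C\alpha|\sum_t\nu_t|$. Hence $\mathbb EP^2\le C$.

Let $D_t=\|y_t-\theta_*\|_{A_\circ^{-1}}$, where $\|x\|_H^2=\langle x,Hx\rangle$. Convexity gives
$$D_t^2\le D_{t-1}^2-c\alpha(f(\theta_{t-1})-f_*)-2\alpha\langle\nu'_t,A_\circ^{-1}(y_{t-1}-\theta_*)\rangle+C\alpha\|p_t\|D_{t-1}+C\alpha^2.$$
Set $X=\mathbb E\max_{t\le T}D_t^2$. Summing, and using Doob's inequality and Cauchy–Schwarz, we obtain $X\le C+C\sqrt X$. So $X\le C$. Summing again and taking expectations gives $\alpha\sum_t\mathbb E[f(\theta_{t-1})-f_*]\le C$. The claim follows by convexity. ∎

### Proof of Theorem 4.2

All constants here are independent of $\beta_2$.

*Lower bound.* Lemma C.4 gives $cT^{-1/2}$. Take $N$ from (10). If $T<4C_0N$, then $\sqrt{1-\beta_2}\le CT^{-1/2}$ and we are done. Otherwise use the oracle (1) with $\kappa=\kappa_0\min\{N^{-1/2},T^{-1/3}\}$. For $T/2\le t\le T$, the gain $\kappa\alpha t/2$ in Lemma C.2 is at least $C_0\kappa N\alpha$. So $\mathbb E\langle w,\theta_t-\theta_0\rangle\ge-2C_0$. Choosing $\theta_0$ as before and applying (11) gives an error of at least $c\kappa$.

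*Upper bound.* The bound $CT^{-1/3}$ above is uniform in $\beta_2$. It remains to prove a bound $C\kappa$ for $\kappa=\max\{T^{-1/2},\sqrt{1-\beta_2}\}$. Take $\alpha=1/(\kappa T)\le\kappa$.

The matrices $H_t=A_t^{-1}$ satisfy $H_{t+1}\preceq\tau H_t$ with $\tau=1+\kappa^2M^2/\epsilon^2$. Put $\gamma=\alpha/(\tau-1)$ and
$$V_{t-1}=\min_y\Bigl\{f(y)-f_*+\frac1{2\gamma}\|y-z_{t-1}\|_{H_t}^2\Bigr\}.$$
Let $y_t$ be the minimizer, which is predictable. Optimality and convexity give
$$Q_t:=\|z_{t-1}-y_t\|_{H_t}/\gamma=\|\nabla f(y_t)\|_{A_t},\qquad D_t:=f(z_{t-1})-f(y_t)\ge\gamma Q_t^2.$$
By convexity and (7), $\langle\mu_t,z_{t-1}-y_t\rangle\ge D_t-C\alpha$. Using $y_t$ as a competitor in $V_t$, we get

$$\begin{aligned}V_t&\le V_{t-1}+\frac\alpha2Q_t^2-\frac{\tau\alpha}\gamma\langle g_t,z_{t-1}-y_t\rangle+\frac{C\alpha^2}\gamma\\&\le V_{t-1}-\frac\alpha{2\gamma}D_t+C\alpha\kappa^2+\alpha\nu_t.\end{aligned}\tag{13}$$

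Here $\nu_t=-\tau\langle\xi_t,z_{t-1}-y_t\rangle/\gamma$ is a martingale difference with $|\nu_t|\le CQ_t$.

We have $V_0\le\min\{\Delta,C/\gamma\}$. Hence (12) gives
$$\min\{V_{t-1},V_0\}\le\min\{f(y_t)-f_*,\Delta\}+\min\{\gamma Q_t^2,C/\gamma\}\le CQ_t.$$
Lemma C.3 now yields $\mathbb EV_t\le C\kappa$ for $T/2\le t\le T$.

Sum (13) over $\lceil T/2\rceil<t\le T$. The average of $\mathbb ED_t$ over this range is at most $C\gamma\kappa/(\alpha T)\le C\alpha$. Finally, $f(\theta_{t-1})-f_*\le D_t+V_{t-1}+C\alpha$, and the bound follows. ∎

### Proof of Theorem 4.3

Let $L=\log_2(2T)$. We may assume that $T$ is large, and we run the method for $T+1$ steps.

*Step 1: averaging the preconditioner.* Extend $(\zeta_t)$ to $t\le0$ by independent copies included in $\mathcal F_0$. Define
$$\tilde A_t(\theta)=A\bigl(g(\theta,\zeta_{t-1}),g(\theta,\zeta_{t-2}),\dots\bigr),\qquad\bar A(\theta)=\mathbb E\tilde A_t(\theta).$$
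Both $\bar A$ and $H=\bar A^{-1}$ are bounded, Lipschitz and uniformly positive definite. Fading memory gives $A_t=\tilde A_t(\theta_{t-1})+O(\alpha+\rho^t)$.

Let $G_t=(\tilde A_t-\bar A)\nabla f$ and $\Psi_t(\theta)=\sum_{j>t}\mathbb E[G_j(\theta)\mid\mathcal F_t]$. The $j$-th term is $C$-Lipschitz and is bounded by $C\rho^{j-t}$. So $\Psi_t$ is bounded, and $\|\Psi_t(\theta_t)-\Psi_t(\theta_{t-1})\|\le C\alpha L$. Moreover, $G_t=\Psi_{t-1}-\mathbb E[\Psi_t\mid\mathcal F_{t-1}]$.

Absorb into (7) the telescoping terms $\Psi_{t-1}(\theta_{t-1})-\Psi_t(\theta_t)$ and the summable $O(\rho^t)$ terms. This gives an adapted sequence with $y_0=\theta_0$, $\|y_t-\theta_t\|\le C\alpha$ and
$$y_{t+1}=y_t-\alpha\bar A(y_t)\nabla f(y_t)+\alpha\nu_{t+1}+O(\alpha^2L),$$
where the $\nu_t$ are bounded martingale differences.

With probability at least $1-T^{-2}$, the following holds for all $i<j\le T+1$ and both $x\in\{y_i,\theta_*\}$. Writing $m=j-i$ and $r=\max_{i\le k<j}\|y_k-x\|$,

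$$\alpha\sum_{k=i}^{j-1}(f(y_k)-f(x))\le-\sum_{k=i}^{j-1}\langle H(y_k)(y_k-x),y_{k+1}-y_k\rangle+C\alpha\sqrt{mL}\,(r+\alpha).\tag{14}$$

To see this, solve the recursion for $\nabla f(y_k)$ and use convexity. Apply Azuma's inequality to the noise terms with $\|y_k-x\|\le2^q\alpha$, and take a union bound over $i,j,x$ and $O(L)$ values of $q$. The $O(\alpha^2L)$ terms are covered because $\alpha L\sqrt m\le C$. The exceptional event contributes $O(1/T)$ to the expected error, so assume (14) from now on.

Put $F_t=f(y_t)-f_*$. For a small constant $\eta$, set
$$\delta=\alpha L^3/\eta^2,\qquad N=\lfloor\eta^2/(\alpha\delta L^2)\rfloor=\lfloor\eta^4T/L\rfloor.$$

*Step 2: slow motion.* Consider an interval of length at most $N$ on which $F$ oscillates by at most $2\delta$. We claim that $\|y_j-y_i\|^2\le\Lambda(j-i)$ on it, where $\Lambda=K\alpha\delta$ for a constant $K\ge1$.

Use induction on $m=j-i$. Take $x=y_i$ in (14), so that $r\le\sqrt{\Lambda m}$. With $H(y_i)$ in place of $H(y_k)$, the sum on the right equals $\frac12\|y_j-y_i\|^2_{H(y_i)}-O(\alpha^2m)$. To bound the difference, apply Lemma C.6 to $\varphi(y)=(H(y)-H(y_i))(y-y_i)$. This map vanishes at $y_i$ and is $Cr$-Lipschitz on the ball of radius $r$ around it. We obtain

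$$\begin{aligned}\alpha\sum_{k=i}^{j-1}(F_k-F_i)+c\|y_j-y_i\|^2&\le C\alpha m\sqrt{L\Lambda}+CL(\Lambda m)^{3/2}\\&\le CK^{3/2}\eta\,\alpha\delta m\Bigl(\frac1L+\sqrt{\frac mN}\Bigr).\end{aligned}\tag{15}$$

The first term on the left is at least $-2\alpha\delta m$. Taking $K\ge3/c$ and then $\eta$ small closes the induction.

*Step 3: the loss cannot rise quickly.* We claim that $F_t\le F_s+\delta$ whenever $s<t\le T$ and $t-s<N$. Otherwise take a violating pair with $t-s$ minimal. Then $F_s\le F_k\le F_s+\delta$ for $s\le k<t$. Since $F$ changes by $O(\alpha)$ per step, Step 2 applies on $[s,t+1]$.

Let $S_m$ be the mean of $F_{t-m+1},\dots,F_t$. By (15),
$$S_m-F_{t-m+1}\le b_m:=C\eta\delta\bigl(1/L+\sqrt{m/N}\bigr).$$
Hence $S_{m-1}\le S_m+b_m/(m-1)$. Summing gives
$$F_t\le F_s+b_{t-s+1}+\sum_{m=2}^N\frac{b_m}{m-1}\le F_s+C\eta\delta,$$
which is a contradiction for small $\eta$.

*Step 4: a large loss must fall.* Let $F_{\min}=C_1\delta L$ for a large constant $C_1$. Suppose that $F_{\min}\le F_s\le F_0$, so that $\|y_s-\theta_*\|\le M$. Suppose also that $F\ge F_s-\delta$ on $[s,s+m]$, where $m<N$ and $s+m\le T$.

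By Steps 3 and 2, the path stays within $\sqrt{\Lambda m}\le1$ of $y_s$. Apply (14) with $x=\theta_*$, and Lemma C.6 with $\varphi(y)=H(y)(y-\theta_*)$. This gives
$$\alpha m(F_s-\delta)\le C\bigl(\sqrt{\Lambda m}+\Lambda mL+\alpha\sqrt{mL}\bigr)\le C\sqrt{\alpha\delta m}.$$
Thus $m\le C\delta/(\alpha F_s^2)$, which is below $N/2$ for large $C_1$. So $F$ drops by $\delta$ within $1+C\delta/(\alpha F_s^2)$ steps.

Summing over the successive levels, $F$ falls below $F_{\min}$ within $C/\delta+C/(\alpha F_{\min})\le T$ steps. Step 3 then gives
$$F_T\le F_{\min}+\delta\lceil T/(N-1)\rceil\le C\delta L=O(L^2/\sqrt T).$$
Since $\|y_T-\theta_T\|\le C\alpha$, the theorem follows. ∎

## C Lemmas

**Lemma C.1.** Let $W$ have fading memory with $W(\mathbf 0)=0$, and define $\Phi$ and $R$ from $W$ as in (3). Then $\Phi$ and $gh\mapsto R(g,h)$ have fading memory, and $R(0,h)=0$. Moreover, $R(\cdot,h)$ is linear for all $h$ if and only if $\Sigma_\pi W=0$ for all bursts.

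*Proof.* Fading memory follows by summing geometric series, and $R(0,h)=0$ follows from (3). For a burst of length $m$, telescoping gives
$$\Sigma_\pi W=\sum_{t\le m}\mathbb ER(\xi_t,\xi_{t-1}\cdots\xi_1\mathbf 0).$$
This vanishes if $R$ is linear in its first argument.

Conversely, let $h=x_m\cdots x_1\mathbf 0$, and let $\xi$ be centered with finite support. Consider the burst $\pm x_1,\dots,\pm x_m$ with independent fair signs. Extend it by an independent copy of $\xi$ if all signs are positive, and by $0$ otherwise. The extension changes $\Sigma_\pi W$ by $2^{-m}\mathbb ER(\xi,h)$. Hence $\mathbb ER(\xi,h)=0$.

Choosing $\xi$ uniformly from $(x,-x)$ and from $(x,y,-x-y)$ shows that $R(\cdot,h)$ is additive. It is continuous, hence linear. General histories follow by truncation. ∎

**Lemma C.2.** For every $B\ge1$ there are $\eta,c_0\in(0,1)$ and $C_0$ with the following property. Let $N\ge1$ and $0<\kappa\le c_0/\sqrt N$. Consider a run on (4) that satisfies (6) with $R_t=A_tg_t$ and $A_t$ predictable. Suppose that $n,w,A_t,\xi_t,\Phi_t$ have norms at most $B$.

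Let $\sigma_k\in\{\pm1\}$ be the sign of $\langle n,\theta_{kN}\rangle$, with $\sigma_k=1$ at zero. Let $q_k$ be the probability, given $\mathcal F_{kN}$, that $\sigma_k\langle n,\theta_{t-1}\rangle<\kappa$ for some $t\in I_k$. Assume that for all $k$,

$$\sigma_k\,\mathbb E_k\sum_{t\in I_k}\langle w,A_tn\rangle\le-N+BNq_k,\tag{H1}$$

$$\mathbb E_k\sum_{t\in I_k}\langle n,A_t\xi_t\rangle^2\ge N/B.\tag{H2}$$

Then for every schedule and every $t$,
$$\mathbb E\langle w,\theta_t-\theta_0\rangle\ge\frac\kappa2\sum_{s\le t}\alpha_s-C_0\bigl[1+\kappa^3t+\kappa N\alpha_1+N(\alpha_1-\alpha_{t+1})\bigr].$$

*Proof.* Here $c,C$ depend only on $B$, while $C_\eta$ may also depend on $\eta$.

*Step 1: drift away from the valley floor.* We have $\|\nabla f_\kappa\|\le C\kappa$. For $kN\le t\le kN+N$, summation by parts in (6) gives

$$\theta_t-Z_k=-\sum_{s=kN+1}^t\alpha_sA_s\xi_s+O\bigl(a_k(1+\kappa N)\bigr).\tag{16}$$

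Since $\kappa N\le\sqrt N$, Doob's inequality gives $\mathbb E_k\max_t\|\theta_t-Z_k\|\le Ca_k\sqrt N$. Define
$$x_k=\langle n,Z_k\rangle,\qquad\ell(a)=\kappa+a\sqrt N/\eta,\qquad J_k=\mathbf 1_{\{|x_k|\le\ell(a_k)\}}.$$
By Markov's inequality, $q_k\le J_k+C\eta$. Outside the event defining $q_k$, we have $\mu_t=\kappa\sigma_kn+O(\eta\kappa)$ throughout the block. So (H1) yields

$$-\mathbb E_k\langle w,Y_k\rangle\ge\kappa N(1-CJ_k-C\eta).\tag{17}$$

*Step 2: time spent near the valley floor.* Choose $\chi\in C^2(\mathbb R)$ such that $\chi'$ has compact support, $\chi''\ge1$ on $[-2,2]$, and $\chi''\ge-\eta$ everywhere. Let $K_\eta\ge1$ bound $|\chi(s)|$, $|\chi'(s)|$ and $|s\chi'(s)|$. Set
$$c_0=\frac{\eta^2}{K_\eta},\qquad a_*=\frac{K_\eta\kappa^2}{\eta},\qquad\omega(x,a)=\frac{\ell(a)^2}{a+a_*}\,\chi\Bigl(\frac x{\ell(a)}\Bigr).$$
Since $\ell(a)/(a+a_*)\le\max\{\kappa/a_*,\sqrt N/\eta\}$, we have $|\partial_x\omega|\le\eta/\kappa$. Differentiation gives $|\partial_a\omega|\le C_\eta(N+\kappa^2/(a+a_*)^2)$. Consequently,

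$$\sup_{x,\ 0\le a\le\alpha_1}|\omega|+\int_0^{\alpha_1}\sup_x|\partial_a\omega|\,da\le C_\eta(1+N\alpha_1).\tag{18}$$

Let $X=-\langle n,Y_k\rangle$. It is a sum of $N$ bounded martingale differences and a term bounded by $C\kappa N\le C\eta\sqrt N$. For small $\eta$, (H2) and Azuma's inequality give
$$|\mathbb E_kX|\le C\kappa N,\qquad cN\le\mathbb E_kX^2\le CN,\qquad\mathbb E_kX^4\le CN^2.$$
It follows that $\mathbb E_k[X^2\mathbf 1_{\{|X|\le\sqrt N/\eta\}}]\ge cN$ for small $\eta$.

If $J_k=1$ and $|X|\le\sqrt N/\eta$, the segment from $x_k$ to $x_k+a_kX$ lies in $[-2\ell(a_k),2\ell(a_k)]$. Taylor's formula therefore gives
$$\begin{aligned}\mathbb E_k\,\omega(x_k+a_kX,a_k)-\omega(x_k,a_k)&\ge\frac{Na_k^2}{a_k+a_*}(cJ_k-C\eta)-C\eta Na_k\\&\ge cN(a_kJ_k-a_*)-C\eta Na_k.\end{aligned}$$
Passing to $\omega(x_{k+1},a_{k+1})$ costs at most $C\|r_k\|/\kappa+\int_{a_{k+1}}^{a_k}\sup_x|\partial_a\omega|\,da$.

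Sum over $k<K=\lfloor t/N\rfloor$, and put $S=\sum_{k<K}Na_k$. By (8) and (18),

$$\sum_{k<K}Na_k\,\mathbb EJ_k\le C\eta S+ta_*+C_\eta(1+N\alpha_1)+\frac{CN}\kappa(\alpha_1-\alpha_{t+1}).\tag{19}$$

*Step 3: summation.* Combining (8), (17) and (19),
$$\mathbb E\langle w,Z_K-\theta_0\rangle\ge\kappa(1-C\eta)S-C_\eta\bigl[1+\kappa^3t+\kappa N\alpha_1+N(\alpha_1-\alpha_{t+1})\bigr].$$
Fix $\eta$ so small that $C\eta\le1/2$. We have $S\ge\sum_{s\le t}\alpha_s-N\alpha_1$, and (16) gives $\|\mathbb E(\theta_t-Z_K)\|\le C\alpha_1(1+\kappa N)$. The lemma follows. ∎

**Lemma C.3.** Let $0<\alpha\le\kappa$ and $\alpha\kappa T=1$. Let $V_t\ge0$ be adapted, $Q_t\ge0$ predictable, and $\nu_t$ martingale differences, all bounded. Suppose that for $1\le t\le T$,
$$V_t\le V_{t-1}-c\alpha Q_t^2+C\alpha\kappa^2+\alpha\nu_t,\qquad|\nu_t|\le CQ_t,\qquad\min\{V_{t-1},V_0\}\le CQ_t.$$
Then $\mathbb EV_t\le C'\kappa$ for $T/2\le t\le T$, where $C'$ depends only on $c$ and $C$.

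*Proof.* Condition on $\mathcal F_0$. Summation gives $\alpha\sum_t\mathbb EQ_t^2\le C(V_0+\kappa)$. Hence $X_t=\alpha\sum_{s\le t}\nu_s$ satisfies $\mathbb EX_t^2\le C\alpha(V_0+\kappa)$. Since $V_t\le V_0+C\kappa+X_t$,
$$V_t\le2\min\{V_t,V_0\}+C\kappa+\frac{X_t^2}{V_0+\kappa}.$$
So $\bar V_t=\mathbb EV_t$ is at most $C(\mathbb EQ_{t+1}+\kappa)$ for $t<T$. Jensen's inequality now gives
$$\bar V_{t+1}\le\bar V_t-c\alpha\bar V_t^2+C\alpha\kappa^2.$$
While $\bar V_t$ exceeds a large multiple of $\kappa$, its reciprocal grows by at least $c\alpha/2$ per step. Hence $\bar V_t\le C\kappa$ at some time $t\le\lceil T/2\rceil$. Afterwards it rises by at most $C\alpha\kappa^2T=C\kappa$. ∎

**Lemma C.4** (classical; see Nemirovski and Yudin [1983]). For large $M$, every method using $T+1$ queries has worst-case error at least $cT^{-1/2}$ on $\mathcal P_M$.

*Proof.* Take $\theta_0=0$ and $f_\pm(\theta)=\delta\sqrt{1+\|\theta\mp n\|^2}$, where $n$ is a unit vector. Let $g_t\in\{\pm1\}^d$ have independent coordinates with the required means. Each query contributes $O(\delta^2)$ to the relative entropy between the two runs. For $\delta=c/\sqrt T$, Pinsker's inequality bounds their total variation distance by $1/2$. At every point the two excess losses sum to at least $(\sqrt2-1)\delta$, and the claim follows. ∎

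**Lemma C.5.** Suppose that each $u_t$ is a continuous function of $g_1,\dots,g_t$ and, for fixed earlier gradients, is not constant in $g_t$ on any ball. Then Theorem 4.1 holds for oracles whose law depends only on the query point.

*Proof.* The oracle in Lemma C.4 already has this form. The other lower bounds on the loss use only the means $\mathbb E\theta_t$, so it suffices to approximate these.

Fix $T$ and the schedule. The run is a finite tree, whose edges carry gradients and probabilities and whose nodes carry iterates. At each non-leaf node with iterate $\theta$, add $2d$ children of probability zero. Their gradients differ from $\nabla f(\theta)$ by $\pm\frac12$ in one coordinate. Continue the new branches with exact gradients, adding such children there too.

In order of depth, perturb each gradient by at most $\tau$ so that the resulting iterate differs from all those assigned earlier. This is possible because a nonconstant continuous map on a ball has infinite image.

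As $\tau\to0$, the iterates approach their original values, and the bias at each node tends to zero. The convex hull of the $2d$ added gradients contains a fixed ball around the original mean. Moving probability $o(1)$ to them therefore removes the bias.

Distinct nodes now have distinct iterates, so the tree defines a law at each of these points. Use exact gradients elsewhere. The means $\mathbb E\theta_t$ change by $o(1)$, and the gradient bound grows by at most $1$. ∎

**Lemma C.6.** Let $m=j-i\ge1$. Suppose that $\|y_k-y_{k'}\|^2\le\Lambda|k-k'|$ for all $k,k'\in[i,j]$ with $|k-k'|<m$. If $\varphi$ is $K$-Lipschitz on $\{y_i,\dots,y_{j-1}\}$, then
$$\Bigl|\sum_{k=i}^{j-1}\langle\varphi(y_k),y_{k+1}-y_k\rangle-\langle\varphi(y_i),y_j-y_i\rangle\Bigr|\le K\Lambda m\lceil\log_2m\rceil.$$

*Proof.* Splitting an interval $[a,b]$ at an interior integer $s$ changes its left-endpoint sum by $\langle\varphi(y_s)-\varphi(y_a),y_b-y_s\rangle$. This is at most $K\Lambda(b-a)$ in absolute value. Repeated bisection reaches unit intervals in $\lceil\log_2m\rceil$ rounds, and each round costs at most $K\Lambda m$. ∎
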